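\documentclass[twoside]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\T}{\mathsf{T}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}

\title{A short proof of the decoupled form of the\\ structure-preserving doubling algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Chu, Liang and Lin expressed the three iterates of the structure-preserving doubling algorithm (SDA) for the discrete-time algebraic Riccati equation, started from $A$, $BB^{\T}$ and $C^{\T}C$, in terms of two Krylov matrices and one recursively defined matrix. We give a short and self-contained proof of their theorem. The three formulae are read off from the solution of one linear system, and the system for step $k+1$ consists of two copies of the system for step $k$. Eliminating the two vectors which link the copies is one step of the SDA. The proof requires neither the Sherman--Morrison--Woodbury formula nor the Riccati difference equation. The same argument gives the decoupled forms for continuous-time and M-matrix Riccati equations and for the Bethe--Salpeter eigenvalue problem, whenever the starting values and the doubling steps are well defined.
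\end{abstract}

\noindent\textbf{Keywords.} algebraic Riccati equation, structure-preserving doubling algorithm, decoupled form

\section{Introduction}

Doubling algorithms pass from a Riccati problem on some time interval to the problem on an interval twice as long. In the scattering theory of Redheffer~\cite{redheffer}, two adjacent intervals are joined by eliminating the variables at their common end. Friedlander, Kailath and Ljung~\cite{fkl} applied this operation, the star product, to discrete-time Riccati equations, and Anderson~\cite{anderson} gave the three recursions now called the structure-preserving doubling algorithm (SDA). There are versions for discrete-time and continuous-time algebraic Riccati equations (DAREs and CAREs)~\cite{cflw,cfl}, for M-matrix algebraic Riccati equations (MAREs)~\cite{glx,wwl}, and for the Bethe--Salpeter eigenvalue problem (BSEP)~\cite{bse}.

In 2020 Guo, Chu, Liang and Lin~\cite{dsda} found a decoupled form of the SDA, the dSDA, in which each of the iterates $A_k$, $G_k$ and $H_k$ has a formula not involving the other two. Their main theorem~\cite[Theorem~3.1]{dsda} concerns DAREs. Its proof works out two steps of the SDA and then proceeds by induction, using the Sherman--Morrison--Woodbury formula (SMWF) and a three-factor block decomposition for each iterate. The analogous theorems for the other problems are stated there after a computation of the first step.

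The shortest earlier argument we know is due to Guo and Liang~\cite[Theorem~3.1]{toeplitz}. By a brief induction they obtain a block Toeplitz formula for the iterates $X_t$ of the Riccati difference equation; a nonsymmetric version is in~\cite[Theorem~2.3]{flexible}. To deduce the decoupled formula for $H_k$ (and, by duality, that for $G_k$), one also needs Anderson's identity $H_k=X_{2^k}$, and one has to match the Toeplitz matrix with the matrix $Y_k$ of the dSDA. The formula for $A_k$ is not obtained there.

In this paper we do not manipulate the inverses in the decoupled formulae. We work with the linear system which they solve, and there the recursion for $Y_k$ is visibly a star product. The formulae belong to~\cite{dsda}, and the star product is classical. What we add is the following.
\begin{enumerate}
\item For DAREs, one induction with a trivial base case proves all three formulae together. It needs no SMWF, no block factorization, no Toeplitz structure and no earlier result on the SDA.
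\item The same induction proves the other four theorems of~\cite{dsda}, assuming only that the starting values and the doubling steps are well defined. It also shows that the inverses in the formulae exist.
\end{enumerate}

\subparagraph{Notations}
We write $M^{\T}$, $M^{\HH}$ and $\ol M$ for the transpose, the conjugate transpose and the conjugate of $M$, and $I$ for an identity matrix. The Krylov matrices
\[
\K_k(M,X):=[X,\,MX,\,\dots,\,M^{2^k-1}X]
\quad\text{satisfy}\quad
\K_{k+1}(M,X)=[\K_k(M,X),\,M^{2^k}\K_k(M,X)].
\]
The matrices $\widehat U_k,\widehat V_k,\dots$ of~\cite{dsda} appear here without hats, and they are defined afresh for each problem.

\subparagraph{Organization}
Section~\ref{sec:sda} recalls the recursions. The main proof is in Section~\ref{ssec:dare}, and the rest of Section~\ref{sec:dsda} treats the other problems. Section~\ref{sec:example} follows the proof through a small example, and Section~\ref{sec:conclusions} concludes.

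\section{Structure-preserving doubling algorithm}\label{sec:sda}

Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{l\times n}$, $G=BB^{\T}$ and $H=C^{\T}C$. For the DARE $X=A^{\T}X(I+GX)^{-1}A+H$, the SDA starts from $A_0=A$, $G_0=G$, $H_0=H$ and computes
\begin{equation}\label{eq:sda}
\begin{aligned}
A_{k+1}&=A_k(I+G_kH_k)^{-1}A_k,\\
G_{k+1}&=G_k+A_k(I+G_kH_k)^{-1}G_kA_k^{\T},\\
H_{k+1}&=H_k+A_k^{\T}H_k(I+G_kH_k)^{-1}A_k.
\end{aligned}
\end{equation}
The step is well defined if $G_k$ and $H_k$ are symmetric positive semi-definite (psd), since a product of two such matrices has nonnegative eigenvalues.

For the CARE $A^{\T}X+XA-XGX+H=0$, take $\gamma>0$ such that $A_\gamma:=A-\gamma I$ is nonsingular. Then $K_\gamma:=A_\gamma^{\T}+HA_\gamma^{-1}G=(I+HA_\gamma^{-1}GA_\gamma^{-\T})A_\gamma^{\T}$ is nonsingular for the same reason, and \eqref{eq:sda} is started from
\begin{equation}\label{eq:care0}
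A_0=I+2\gamma K_\gamma^{-\T},\qquad
G_0=2\gamma A_\gamma^{-1}GK_\gamma^{-1},\qquad
H_0=2\gamma K_\gamma^{-1}HA_\gamma^{-1}.
\end{equation}

In the MARE $XCX-XD-AX+B=0$, the coefficients $A$, $B$, $C$, $D$ have sizes $m\times m$, $m\times n$, $n\times m$, $n\times n$. Take $\alpha$ and $\beta$ such that
\begin{equation}\label{eq:shifted}
A_\beta:=A+\beta I,\quad D_\alpha:=D+\alpha I,\quad
S_A:=A_\beta-BD_\alpha^{-1}C,\quad S_D:=D_\alpha-CA_\beta^{-1}B
\end{equation}
are nonsingular, and put $\sigma:=\alpha+\beta$. The alternating-directional doubling algorithm (ADDA)~\cite{wwl} starts from
\begin{equation}\label{eq:mare0}
\begin{aligned}
E_0&=I-\sigma S_D^{-1},&\qquad G_0&=\sigma D_\alpha^{-1}CS_A^{-1},\\
F_0&=I-\sigma S_A^{-1},& H_0&=\sigma S_A^{-1}BD_\alpha^{-1}=\sigma A_\beta^{-1}BS_D^{-1},
\end{aligned}
\end{equation}
and, as long as $I-G_kH_k$ (equivalently $I-H_kG_k$) is nonsingular, computes
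\begin{equation}\label{eq:maresda}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,&\qquad G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}
\end{equation}
The SDA for MAREs~\cite{glx} is the case $\alpha=\beta=\gamma$.

By the formula for the inverse of a $2\times2$ block matrix, \eqref{eq:care0} and \eqref{eq:mare0} respectively say that
\begin{equation}\label{eq:compact}
\begin{bmatrix}A_0&-G_0\\H_0&A_0^{\T}\end{bmatrix}
=I+2\gamma\begin{bmatrix}A_\gamma&G\\-H&A_\gamma^{\T}\end{bmatrix}^{-1},
\qquad
\begin{bmatrix}E_0&G_0\\H_0&F_0\end{bmatrix}
=I-\sigma\begin{bmatrix}D_\alpha&C\\B&A_\beta\end{bmatrix}^{-1}.
\end{equation}
Compact forms of this kind are known, and are attributed to Poloni in~\cite{chguo}. They are not needed for DAREs.

\section{Decoupled form of SDA}\label{sec:dsda}

\subsection{dSDA for DAREs}\label{ssec:dare}

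\subsubsection{A linear system}

Let $P_k:=A^{2^k}$, $U_k:=\K_k(A,B)$, $V_k:=\K_k(A^{\T},C^{\T})$ and $Y_0:=0\in\R^{m\times l}$. The first three of the following relations then hold, and the last one defines $Y_k$:
\begin{equation}\label{eq:rec}
P_{k+1}=P_k^2,\quad
U_{k+1}=[U_k,\,P_kU_k],\quad
V_{k+1}=[V_k,\,P_k^{\T}V_k],\quad
Y_{k+1}=\begin{bmatrix}0&Y_k\\Y_k&U_k^{\T}V_k\end{bmatrix}.
\end{equation}
In particular $Y_1=\left[\begin{smallmatrix}0&0\\0&B^{\T}C^{\T}\end{smallmatrix}\right]$, so for $k\ge1$ these are the matrices $Y_k$ of~\cite{dsda}.

For $a,b\in\R^n$, consider the linear system in the unknowns $u$ and $v$
\[
L_k(a,b):\qquad u=U_k^{\T}b+Y_kv,\qquad v=V_k^{\T}a-Y_k^{\T}u.
\]
Its coefficient matrix is the identity plus a skew-symmetric matrix, so it has exactly one solution. Substituting each equation into the other, we find
\begin{equation}\label{eq:uv}
u=(I+Y_kY_k^{\T})^{-1}(Y_kV_k^{\T}a+U_k^{\T}b),\qquad
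v=(I+Y_k^{\T}Y_k)^{-1}(V_k^{\T}a-Y_k^{\T}U_k^{\T}b).
\end{equation}

\subsubsection{Decoupled formulae for DAREs}

\begin{theorem}[dSDA for DAREs; {\cite[Theorem~3.1]{dsda}}]\label{thm:dare}
Started from $A_0=A$, $G_0=BB^{\T}$ and $H_0=C^{\T}C$, the SDA \eqref{eq:sda} is well defined, and for all $k\ge0$
\begin{equation}\label{eq:dsda}
\begin{gathered}
A_k=P_k-U_k(I+Y_kY_k^{\T})^{-1}Y_kV_k^{\T},\\
G_k=U_k(I+Y_kY_k^{\T})^{-1}U_k^{\T},\qquad
H_k=V_k(I+Y_k^{\T}Y_k)^{-1}V_k^{\T}.
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
We show by induction that, for all $a$ and $b$, the solution $(u,v)$ of $L_k(a,b)$ satisfies
\begin{equation}\label{eq:claim}
A_ka-G_kb=P_ka-U_ku,\qquad H_ka+A_k^{\T}b=P_k^{\T}b+V_kv.
\end{equation}
Inserting \eqref{eq:uv} and comparing the coefficients of $a$ and $b$ then gives \eqref{eq:dsda}. For $k=0$ we have $u=B^{\T}b$ and $v=Ca$, so \eqref{eq:claim} holds.

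Assume \eqref{eq:claim} for $k$. By \eqref{eq:dsda}, $G_k$ and $H_k$ are psd, so $M:=(I+G_kH_k)^{-1}$ exists. Split the solution of $L_{k+1}(a,b)$ into halves,
$u=\left[\begin{smallmatrix}u_1\\u_2\end{smallmatrix}\right]$ and
$v=\left[\begin{smallmatrix}v_1\\v_2\end{smallmatrix}\right]$, and put
\[
x:=P_ka-U_ku_2,\qquad p:=P_k^{\T}b+V_kv_2.
\]
By \eqref{eq:rec}, the four block rows of $L_{k+1}(a,b)$ are
\begin{align*}
u_2&=U_k^{\T}p+Y_kv_1,& v_1&=V_k^{\T}a-Y_k^{\T}u_2,\\
u_1&=U_k^{\T}b+Y_kv_2,& v_2&=V_k^{\T}x-Y_k^{\T}u_1.
\end{align*}
The first line is $L_k(a,p)$ and the second is $L_k(x,b)$. Applying \eqref{eq:claim} to both, we get
\begin{equation}\label{eq:link}
\begin{aligned}
A_ka-G_kp&=x,&\qquad H_ka+A_k^{\T}p&=P_k^{\T}p+V_kv_1=P_{k+1}^{\T}b+V_{k+1}v,\\
H_kx+A_k^{\T}b&=p,& A_kx-G_kb&=P_kx-U_ku_1=P_{k+1}a-U_{k+1}u.
\end{aligned}
\end{equation}
The two equations on the left give $x=M(A_ka-G_kA_k^{\T}b)$ and $p=M^{\T}(H_kA_ka+A_k^{\T}b)$. Since $M^{\T}H_k=(I+H_kG_k)^{-1}H_k=H_kM$, the definition \eqref{eq:sda} yields
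\[
A_kx-G_kb=A_{k+1}a-G_{k+1}b,\qquad H_ka+A_k^{\T}p=H_{k+1}a+A_{k+1}^{\T}b.
\]
Hence the two equations on the right of \eqref{eq:link} are \eqref{eq:claim} for $k+1$.
\end{proof}

\begin{remark}
In~\cite{dsda} the theorem is stated for $k\ge2$, with $B$ and $C^{\T}$ of full column rank and with every $I+G_kH_k$ assumed nonsingular. None of these conditions had to be assumed above. For complex data, replace $(\cdot)^{\T}$ by $(\cdot)^{\HH}$ and ``symmetric'' by ``Hermitian'', here and in Section~\ref{ssec:care}.
\end{remark}

\begin{remark}
The following interpretation is not used in the proof, but it explains the choice of $L_k(a,b)$. Consider the boundary value problem of linear-quadratic control,
\[
x_{t+1}=Ax_t-Gp_{t+1},\qquad p_t=Hx_t+A^{\T}p_{t+1},\qquad x_0=a,\quad p_{2^k}=b.
\]
Then $v$ lists the outputs $Cx_t$, and $u$ lists the vectors $B^{\T}p_{t+1}$ in reverse order. The vectors $x$ and $p$ in the proof are the state and the costate at the middle of the doubled interval, and their elimination is the star product of~\cite{redheffer,fkl}; see~\cite{bnp} for a probabilistic counterpart. Collecting the inputs of several steps in one vector is the familiar lifting technique, used for Riccati operators in~\cite{suncantoni}, for example.
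\end{remark}

\subsection{dSDA for CAREs}\label{ssec:care}

The induction step above uses only \eqref{eq:sda} and \eqref{eq:rec}, whatever $P_0$, $U_0$, $V_0$ and $Y_0$ are. For CAREs it therefore remains to check the case $k=0$. Let $\wt A_\gamma:=I+2\gamma A_\gamma^{-1}$ and
\begin{gather*}
U_k:=\K_k(\wt A_\gamma,A_\gamma^{-1}B),\qquad
V_k:=\K_k(\wt A_\gamma^{\T},A_\gamma^{-\T}C^{\T}),\\
Y_0:=B^{\T}A_\gamma^{-\T}C^{\T},\qquad
Y_{k+1}:=\begin{bmatrix}0&Y_k\\Y_k&2\gamma U_k^{\T}V_k\end{bmatrix}.
\end{gather*}

\begin{theorem}[dSDA for CAREs; {\cite[Theorem~3.2]{dsda}}]\label{thm:care}
Let $\gamma>0$ and let $A_\gamma$ be nonsingular. Started from \eqref{eq:care0}, the SDA \eqref{eq:sda} is well defined, and for all $k\ge0$
\begin{gather*}
A_k=\wt A_\gamma^{2^k}-2\gamma U_k(I+Y_kY_k^{\T})^{-1}Y_kV_k^{\T},\\
G_k=2\gamma U_k(I+Y_kY_k^{\T})^{-1}U_k^{\T},\qquad
H_k=2\gamma V_k(I+Y_k^{\T}Y_k)^{-1}V_k^{\T}.
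\end{gather*}
\end{theorem}

\begin{proof}
Given $a$ and $b$, solve $A_\gamma\xi+G\eta=a$ and $-H\xi+A_\gamma^{\T}\eta=b$, and put $u:=B^{\T}\eta$, $v:=C\xi$. Then
\[
\eta=A_\gamma^{-\T}b+V_0v,\qquad \xi=A_\gamma^{-1}a-U_0u.
\]
Multiplying these by $B^{\T}$ and $C$ shows that $(u,v)$ solves $L_0(a,b)$, and \eqref{eq:compact} gives
\[
A_0a-G_0b=a+2\gamma\xi=\wt A_\gamma a-2\gamma U_0u,\qquad
H_0a+A_0^{\T}b=b+2\gamma\eta=\wt A_\gamma^{\T}b+2\gamma V_0v.
\]
Now multiply $u$, $v$ and all $U_k$, $V_k$ by $\sqrt{2\gamma}$, and let $P_k:=\wt A_\gamma^{2^k}$. The system $L_0(a,b)$ is preserved, the last display becomes \eqref{eq:claim} for $k=0$, and \eqref{eq:rec} holds. The induction step of Theorem~\ref{thm:dare} gives \eqref{eq:dsda} for the scaled matrices, which is the assertion.
\end{proof}

\subsection{dSDA and decoupled ADDA for MAREs}

Without symmetry the linear system is not automatically solvable, but the splitting into two copies settles this point too. Let $B=B_lB_r^{\T}$ and $C=C_lC_r^{\T}$ be any factorizations, let $\wt A_\beta:=I-\sigma A_\beta^{-1}$ and $\wt D_\alpha:=I-\sigma D_\alpha^{-1}$, and define
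\begin{align*}
U_k&:=\K_k(\wt A_\beta,A_\beta^{-1}B_l),& V_k&:=\K_k(\wt A_\beta^{\T},A_\beta^{-\T}C_r),\\
W_k&:=\K_k(\wt D_\alpha,D_\alpha^{-1}C_l),& Q_k&:=\K_k(\wt D_\alpha^{\T},D_\alpha^{-\T}B_r),\\
Y_0&:=B_r^{\T}D_\alpha^{-1}C_l,& Z_0&:=C_r^{\T}A_\beta^{-1}B_l,\\
Y_{k+1}&:=\begin{bmatrix}0&Y_k\\Y_k&-\sigma Q_k^{\T}W_k\end{bmatrix},&
Z_{k+1}&:=\begin{bmatrix}0&Z_k\\Z_k&-\sigma V_k^{\T}U_k\end{bmatrix}.
\end{align*}
No M-matrix property will be used. The data may be complex, with $(\cdot)^{\T}$ still the plain transpose.

\begin{theorem}[dSDA and decoupled ADDA for MAREs; {\cite[Theorems~3.4 and~3.5]{dsda}}]\label{thm:mare}
Let $k\ge0$. Suppose that the matrices in \eqref{eq:shifted} are nonsingular, and that in the iteration \eqref{eq:mare0}--\eqref{eq:maresda} so is $I-G_jH_j$ for $0\le j<k$. Then $I-Y_kZ_k$ and $I-Z_kY_k$ are nonsingular, and
\begin{align*}
E_k&=\wt D_\alpha^{2^k}-\sigma W_k(I-Z_kY_k)^{-1}Z_kQ_k^{\T},&
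G_k&=\sigma W_k(I-Z_kY_k)^{-1}V_k^{\T},\\
F_k&=\wt A_\beta^{2^k}-\sigma U_k(I-Y_kZ_k)^{-1}Y_kV_k^{\T},&
H_k&=\sigma U_k(I-Y_kZ_k)^{-1}Q_k^{\T}.
\end{align*}
\end{theorem}

\begin{proof}
The square system
\[
\wt L_k(a,b):\qquad u=Q_k^{\T}a-Y_kw,\qquad w=V_k^{\T}b-Z_ku
\]
has determinant $\det(I-Y_kZ_k)=\det(I-Z_kY_k)$. If it is nonsingular, its solution is
\[
u=(I-Y_kZ_k)^{-1}(Q_k^{\T}a-Y_kV_k^{\T}b),\qquad
w=(I-Z_kY_k)^{-1}(V_k^{\T}b-Z_kQ_k^{\T}a).
\]
With $N_k:=\wt D_\alpha^{2^k}$ and $P_k:=\wt A_\beta^{2^k}$, it thus suffices to show by induction that $\wt L_k$ is nonsingular and that, for all $a$ and $b$, its solution satisfies
\begin{equation}\label{eq:claim2}
E_ka+G_kb=N_ka+\sigma W_kw,\qquad H_ka+F_kb=P_kb+\sigma U_ku.
\end{equation}

For $k=0$, nonsingularity follows from $\det(I-Y_0Z_0)=\det(I-U_0Y_0C_r^{\T})=\det(A_\beta^{-1}S_A)$. Solve $D_\alpha\xi+C\eta=a$ and $B\xi+A_\beta\eta=b$, and put $u:=B_r^{\T}\xi$, $w:=C_r^{\T}\eta$. Then
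\[
\xi=D_\alpha^{-1}a-W_0w,\qquad \eta=A_\beta^{-1}b-U_0u,
\]
so $(u,w)$ solves $\wt L_0(a,b)$. By \eqref{eq:compact}, both sides of the first equation in \eqref{eq:claim2} equal $a-\sigma\xi$, and both sides of the second equal $b-\sigma\eta$.

Assume the claim for $k$, and let $I-G_kH_k$ be nonsingular. Take any solution $(u,w)$ of $\wt L_{k+1}(a,b)$, split $u$ and $w$ into halves, and put $x:=N_ka+\sigma W_kw_2$ and $p:=P_kb+\sigma U_ku_2$. The four block rows are
\begin{align*}
u_1&=Q_k^{\T}a-Y_kw_2,& w_2&=V_k^{\T}p-Z_ku_1,\\
u_2&=Q_k^{\T}x-Y_kw_1,& w_1&=V_k^{\T}b-Z_ku_2,
\end{align*}
that is, $\wt L_k(a,p)$ and $\wt L_k(x,b)$. Hence \eqref{eq:claim2} gives
\begin{align*}
E_ka+G_kp&=x,& H_ka+F_kp&=P_kp+\sigma U_ku_1=P_{k+1}b+\sigma U_{k+1}u,\\
H_kx+F_kb&=p,& E_kx+G_kb&=N_kx+\sigma W_kw_1=N_{k+1}a+\sigma W_{k+1}w.
\end{align*}
From the equations on the left,
\[
x=(I-G_kH_k)^{-1}(E_ka+G_kF_kb),\qquad p=(I-H_kG_k)^{-1}(H_kE_ka+F_kb),
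\]
and by \eqref{eq:maresda} those on the right become \eqref{eq:claim2} for $k+1$. Finally, if $a$ and $b$ are zero, then so are $x$ and $p$. In that case $(u_1,w_2)$ and $(u_2,w_1)$ solve $\wt L_k(0,0)$ and therefore vanish. Thus $\wt L_{k+1}$ is nonsingular.
\end{proof}

\begin{remark}
Up to signs and ordering, the coefficient matrix of $\wt L_k$ and a rearrangement of its blocks also occur in~\cite[Section~2.3]{dadda}. There the decoupled formulae are taken as known, and the matrix serves to construct triplet representations of $I-Y_kZ_k$ and $I-Z_kY_k$.
\end{remark}

\subsection{Bethe--Salpeter eigenvalue problem}

The BSEP concerns the matrix $\left[\begin{smallmatrix}A&B\\-\ol B&-\ol A\end{smallmatrix}\right]$, with complex $A=A^{\HH}$ and $B=L_BL_B^{\T}$. Take a real $\alpha$ such that $\alpha I-A$ and $R:=I-(\alpha I-\ol A)^{-1}\ol B(\alpha I-A)^{-1}B$ are nonsingular. The SDA of~\cite{bse} is
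\begin{equation}\label{eq:bse}
\begin{aligned}
E_0&=I-2\alpha\ol R^{-1}(\alpha I-A)^{-1},&\quad
F_0&=-2\alpha(\alpha I-\ol A)^{-1}\ol B\,\ol R^{-1}(\alpha I-A)^{-1},\\
E_{k+1}&=E_k(I-\ol F_kF_k)^{-1}E_k,&
F_{k+1}&=F_k+\ol E_kF_k(I-\ol F_kF_k)^{-1}E_k.
\end{aligned}
\end{equation}
With $\wt A_\alpha:=I-2\alpha(\alpha I-A)^{-1}$, define
\[
V_k:=\K_k\bigl(\wt A_\alpha^{\T},(\alpha I-\ol A)^{-1}\ol L_B\bigr),\qquad
Y_0:=L_B^{\T}V_0,\qquad
Y_{k+1}:=\begin{bmatrix}0&Y_k\\Y_k&-2\alpha V_k^{\HH}V_k\end{bmatrix}.
\]
Note that $\wt A_\alpha$ is Hermitian, so its transpose is also its conjugate.

\begin{theorem}[dSDA for the BSEP; {\cite[Theorem~3.3]{dsda}}]
With $A$, $B$ and $\alpha$ as above, let $k\ge0$ and suppose that $I-\ol F_jF_j$ is nonsingular for $0\le j<k$. Then $I-Y_kY_k^{\T}$ and $I-Y_k^{\T}Y_k$ are nonsingular, and
\[
E_k=\wt A_\alpha^{2^k}-2\alpha\ol V_k(I-Y_kY_k^{\T})^{-1}Y_kV_k^{\T},\qquad
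F_k=-2\alpha V_k(I-Y_k^{\T}Y_k)^{-1}V_k^{\T}.
\]
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:mare}, marking its objects with primes, to
\[
A'=-\ol A,\quad D'=-A,\quad B_l'=B_r'=\ol L_B,\quad C_l'=C_r'=L_B,\quad \alpha'=\beta'=\alpha.
\]
Here $S_D'=(\alpha I-A)\ol R$, and $S_A'$ is its conjugate. Comparing \eqref{eq:mare0} and \eqref{eq:maresda} with \eqref{eq:bse}, and using $(I-F_j\ol F_j)^{-1}F_j=F_j(I-\ol F_jF_j)^{-1}$, we find
\[
(E_j',F_j',G_j',H_j')=(E_j,\ol E_j,-\ol F_j,-F_j),\qquad 0\le j\le k.
\]
Since $A^{\T}=\ol A$, the definitions give $\wt D_\alpha'=\wt A_\alpha$, $U_j'=Q_j'=V_j$, $V_j'=W_j'=\ol V_j$, $Z_j'=Y_j$ and $Y_j'=Y_j^{\T}$ for all $j$. The formulae for $E_k'$ and $H_k'$ are then the required ones.
\end{proof}

\section{Numerical example}\label{sec:example}

\begin{example}
Take the scalar DARE with $A=B=C=1$. In exact arithmetic \eqref{eq:sda} gives $A_1=\frac12$, $G_1=H_1=\frac32$, $A_2=\frac1{13}$ and $G_2=H_2=\frac{21}{13}$. We have $U_2=V_2=[1,1,1,1]$, while $Y_2$ and the solution of $L_2(13,0)$ are
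\[
Y_2=\begin{bmatrix}0&0&0&0\\0&0&0&1\\0&0&1&1\\0&1&1&1\end{bmatrix},\qquad
u=\begin{bmatrix}0\\1\\3\\8\end{bmatrix},\qquad
v=\begin{bmatrix}13\\5\\2\\1\end{bmatrix}.
\]
The linking values are $x=13-(3+8)=2$ and $p=2+1=3$. They satisfy $x=13A_1-G_1p$ and $p=H_1x$, as in \eqref{eq:link}. Finally $13-U_2u=1=13A_2$ and $V_2v=21=13H_2$, as in \eqref{eq:claim}.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The recursion for $Y_k$ joins two copies of a linear system, and a step of the SDA eliminates the vectors which link them. This observation proves the decoupled formulae for DAREs and, wherever the iteration is well defined, those for CAREs, MAREs and the BSEP. All statements concern exact arithmetic without truncation; for the truncated algorithm we refer to~\cite{dsdat}.

\end{document}
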